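# Exact Formulations for Lot Sizing and Maintenance Planning with Production-Dependent Wear and Imperfect Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dansou, Gruson, Lamothe and Legavre proved that an extended formulation of integrated lot sizing and maintenance attains the Dantzig-Wolfe (DW) bound when maintenance is perfect and capacity decays with calendar time. This study relaxes both assumptions. For a machine subject to $N$ wear and repair operations, we give an explicit formulation of size $O(N^2)$ that attains the DW bound for any mixture of linear wear, exponential wear and repairs to prescribed levels. Wear may be triggered by production, and each operation may have its own coefficients. We then consider any fixed finite family of continuous, nondecreasing, piecewise linear capacity functions, used together with linear wear of arbitrary amounts. The convex hull of the plans has formulations of polynomial size if and only if each function is convex and has left slope 0 or 1 at each positive fixed point. Otherwise, $2^{\Omega(N/\log N)}$ inequalities are needed in the worst case.

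**Keywords:** lot sizing, imperfect maintenance, production-dependent degradation, extended formulation, Dantzig-Wolfe decomposition

## 1. Introduction

Machines lose capacity as they are used. Some items wear them more than others, and a repair does not always make them as good as new. A planning model that includes these effects also needs a strong linear relaxation. A natural benchmark is the Dantzig-Wolfe (DW) bound, which convexifies the possible histories of the machine.

Dansou et al. [7] study the integrated capacitated lot sizing and maintenance planning problem (CLSPM). Their Proposition 1 states that variables recording the last maintenance period suffice to attain the DW bound. It relies on capacity being determined by the date of the last maintenance. They also introduce a variant, CLSPM-P, in which degradation requires production, but give no corresponding result for it. Degradation driven by quantities is left for future work.

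Our purpose is to extend their result to machines whose capacity depends on the whole production and repair history. Such a machine can have exponentially many possible capacities in one period. We make two contributions.

First, we give an explicit formulation of quadratic size that attains the DW bound under linear and exponential wear and repairs to prescribed levels. The bound is also attained when wear depends on quantities, and the result of [7] is recovered as a special case.

Second, we determine which continuous, nondecreasing, piecewise linear wear or repair functions can be added to this model while keeping an exact formulation of polynomial size. Convexity is necessary but not sufficient. For example, a repair that recovers half of the lost capacity forces superpolynomial size in the presence of production-dependent linear wear.

Section 2 discusses earlier work. Section 3 presents the problem and the formulation, Section 4 gives the classification, and Section 5 concludes. The proofs are in the appendices.

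## 2. Literature review

### 2.1. Maintenance and lot sizing

Shamsaei and Van Vyve [14] replace the enumeration of maintenance schedules by strong mixed-integer formulations. Dansou et al. [7], the work closest to ours, use last-maintenance variables modeled on the facility location formulation of Krarup and Bilde [10]. Their proof, written for exponential degradation, decomposes a fractional solution by always maintaining the plans with the oldest maintenance. Our Algorithm 1 extends that idea.

Imperfect maintenance appears in the production planning model of Aghezzaf et al. [2]. Repairs that remove a fraction of the accumulated damage go back at least to Kijima [9]. Absi et al. [1] analyze the complexity of integrated problems with machine aging.

### 2.2. Exact extended formulations

When the machine has polynomially many states, a shortest path formulation is exact (Martin [11]). This covers identical wear operations with perfect maintenance. It does not give polynomial size when the operations have arbitrary coefficients.

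Bertsimas et al. [6] and Alaei et al. [3] describe certain polymatroids by quadratically many variables indexed by pairs. Up to polarity, the result of [3] covers exponential wear with no maintenance and a single capacity variable. We borrow their use of pairwise variables. Joint convex hulls are also known for $L^\natural$-convex functions (Murota [12], Yu and Küçükyavuz [15]), and our auxiliary Proposition 4 applies that principle.

We also use the disjunctive construction of Balas [5] and the lower bound of Göös et al. [8]. The passage to subset sum polytopes follows Pokutta and Van Vyve [13]. Encoding subset sum by an ordered quadratic form is the device used for half-products by Badics and Boros [4].

To our knowledge, neither the formulation of Section 3 nor the classification of Section 4 has appeared before.

## 3. The integrated problem with wear and repair

### 3.1. Problem description

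A single machine produces a set $I$ of items over periods $1,\dots,T$. Item $i$ has demand $d_{it}$, setup cost $sc_{it}$ and unit holding cost $hc_{it}$ in period $t$.

The capacity lies in $[0,C]$ and starts at $s_0$. It is modified by operations $1,\dots,N$, in this order. Operation $j$ has a cost $mc_j$ and a *capacity function* $f_j:[0,C]\to[0,C]$. Throughout the paper, capacity functions are continuous, nondecreasing and piecewise linear with finitely many pieces.

An operation is either *compulsory*, like calendar degradation, or *optional*, like a repair or the wear caused by a setup. A *plan* is a vector $u\in\{0,1\}^N$ with $u_j=1$ for every compulsory $j$. Its states are $s_0(u)=s_0$ and

$$
s_j(u)=\begin{cases}f_j(s_{j-1}(u))&\text{if }u_j=1,\\ s_{j-1}(u)&\text{if }u_j=0.\end{cases}
$$

The capacity of period $t$ is the state after a specified operation $j(t)$. Typically the repairs of period $t$ come no later than $j(t)$, and its wear comes afterwards.

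### 3.2. Mathematical formulation

Let $y_{it}$ be the binary setup variables. Let $x_{ikt}$ be the quantity of item $i$ produced in period $k$ for period $t\ge k$. The problem is

$$
\min\ \sum_{i}\sum_{k\le t}\Big(\sum_{r=k}^{t-1}hc_{ir}\Big)x_{ikt}+\sum_{i,t}sc_{it}y_{it}+\sum_j mc_ju_j \tag{1}
$$

subject to

$$
\sum_{k\le t}x_{ikt}=d_{it},\qquad 0\le x_{ikt}\le d_{it}y_{ik},\qquad \sum_i\sum_{k\ge t}x_{itk}\le c_{j(t)}, \tag{2}
$$

$$
u\text{ is a plan},\qquad 0\le c_j\le s_j(u)\quad (j=1,\dots,N). \tag{3}
$$

We include in (2) any linear constraints linking operations to production. Item-dependent wear uses $u_j=y_{it}$. The CLSPM-P uses $u_j=Y_t$, where $y_{it}\le Y_t\le\sum_{i'} y_{i't}$.

### 3.3. Capacity functions

A capacity function is a *hinge* if it is given as

$$
f(s)=\max\{R,\ \alpha s-\beta\},\qquad \alpha\ge0,\quad R\in[0,C].
$$

It is *elementary* if, in addition, $\alpha\le1$ and $\alpha R-\beta\le R$. In that case $R=f(0)$. Table 1 lists the main examples.

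Table 1: Elementary capacity functions

| Operation | $f(s)$ | $(R,\alpha,\beta)$ |
|---|---|---|
| Exponential wear, $0<\alpha\le1$ | $\alpha s$ | $(0,\alpha,0)$ |
| Linear wear, $\beta\ge0$ | $\max\{0,s-\beta\}$ | $(0,1,\beta)$ |
| Perfect maintenance | $C$ | $(C,1,0)$ |
| Repair up to level $R$ | $\max\{R,s\}$ | $(R,1,0)$ |
| Exchange for a unit of capacity $R$ | $R$ | $(R,0,0)$ |

### 3.4. Extended formulation

Suppose that every $f_j$ is a hinge, with parameters $(R_j,\alpha_j,\beta_j)$. Think of a fractional solution as a population of machines of total weight one. The formulation follows at most $2N$ groups of machines backwards in time.

- Each operation $j$ has a group $r(j)$, which ends at position $j$ and supplies the capacity $c_j$.
- Each optional operation $j$ also has a group $\sigma(j)$, which ends at position $j-1$ and consists of machines that skip operation $j$.

For each group $l$ and each position $j$ from 0 to the end of $l$, the variable $\pi_{jl}$ is the weight of the group and $p_{jl}$ is its total capacity. The variable $z_{jl}$ is the weight that enters the group at level $R_j$. The variable $v_j$ accounts for the capacity saved by skipping operation $j$.

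The following constraints are imposed for all indices for which their variables exist:

$$
0\le\pi_{jl}\le1,\qquad p_{0l}=s_0\pi_{0l}, \tag{4}
$$

$$
z_{jl}=\pi_{jl}-\pi_{j-1,l},\qquad 0\le z_{jl}\le u_j\le 1, \tag{5}
$$

$$
p_{jl}\le R_jz_{jl}+\alpha_jp_{j-1,l}-\beta_j\pi_{j-1,l}+v_j, \tag{6}
$$

$$
p_{jl}\le R_jz_{jl}+p_{j-1,l}\qquad (j\text{ optional}), \tag{7}
$$

$$
v_j=(1-\alpha_j)p_{j-1,\sigma(j)}+\beta_j\pi_{j-1,\sigma(j)},\quad \pi_{j-1,\sigma(j)}\le1-u_j\qquad (j\text{ optional}), \tag{8}
$$

$$
v_j=0,\quad u_j=1\qquad (j\text{ compulsory}), \tag{9}
$$

$$
0\le c_j\le p_{j,r(j)}. \tag{10}
$$

This system has $O(N^2)$ variables, constraints and nonzero coefficients. The variables $z_{k,r(j)}$ play the role of the last-maintenance variables of [7]. The groups $\sigma(j)$ are what allows wear to be a decision.

### 3.5. Dantzig-Wolfe reformulation

The *plan polytope* $P$ is the convex hull of the pairs $(u,c)$ that satisfy (3). Let $\Omega$ be the set of plans. Then $(u,c)\in P$ if and only if there are weights $w\ge0$ with

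$$
\sum_{\bar u\in\Omega}w_{\bar u}=1,\qquad u=\sum_{\bar u\in\Omega}w_{\bar u}\bar u,\qquad 0\le c_j\le\sum_{\bar u\in\Omega}w_{\bar u}s_j(\bar u)\quad\forall j. \tag{11}
$$

For the "if" direction, multiply the $j$th state of all plans by a common factor in $[0,1]$ so that the average becomes $c_j$.

Let $V_1$ be the value of the linear relaxation of (1), (2), (4)–(10). Let $V_2$ be the DW bound, that is, the value of the linear relaxation of (1), (2), (11).

**Proposition 1.** *Suppose that every optional operation has an elementary function and every compulsory operation has a hinge function. Then the projection of (4)–(10) on $(u,c)$ is $P$, and hence $V_1=V_2$. Every solution of (4)–(10) satisfies (11) with at most $N+1$ plans.*

*Proof.* See Appendix A. □

If $u$ is binary, (11) reduces to (3). The formulation is therefore also a valid mixed-integer model. With one repair type per period, its size is $O(T^2)$ for the linear and exponential CLSPM-P, even with period-dependent coefficients. For item-dependent wear, its size is $O(|I|^2T^2)$.

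The CLSPM-P formulation of [7] does not attain the DW bound. Under exponential wear, its degradation constraint is

$$
c_{t+1}\le\alpha c_t+Cz_{t+1,t+1}+C(1-Y_t).
$$

Take one item with demand $C$ in each of two periods. Let maintenance in period 2 cost one, with all other costs zero. That relaxation has value $1-\alpha$, whereas $V_1=V_2=1$ for every $\alpha\in(0,1)$. The ratio is unbounded as $\alpha$ tends to one.

### 3.6. Impact of production quantities and machine age

**Proposition 2.** *Make the assumptions of Proposition 1.*

*(a) Let some optional wear operations have a continuous intensity $u_j\in[0,1]$, acting by $s\mapsto\max\{0,s-\beta_ju_j\}$ or $s\mapsto\alpha_j^{u_j}s$. The convex hull of the feasible pairs $(u,c)$ is still $P$.*

*(b) Suppose instead that each operation is a perfect maintenance or satisfies $f_j(s)\le s$ for all $s$. Let the capacity at position $j$ be $\kappa s_j+h_{kj}$, where $\kappa\ge0$ and $k\le j$ is the last maintenance performed. Assume that $h_{kj}\ge0$ is nondecreasing in $k$, and that this term is zero if there has been no maintenance. The convex hull is obtained by replacing (10) with*

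$$
0\le c_j\le\kappa p_{j,r(j)}+\sum_kh_{kj}z'_{kj},\qquad 0\le z'_{kj}\le u_k,\qquad \sum_kz'_{kj}\le1, \tag{12}
$$

*where $k$ ranges over the maintenance operations up to $j$.*

*Proof.* See Appendix B. □

With $u_j=x_{ikt}/d_{it}$, part (a) gives the DW bound for quantity-dependent wear. In this case the statement concerns the bound only, since the exact problem still needs its nonlinear capacity constraints.

Part (b) with $\kappa=0$ gives Proposition 1 of [7] for every nonnegative capacity that is nonincreasing in age. This includes their exponential and Dirac laws, and their linear law truncated at zero.

## 4. Which capacity functions admit compact formulations

An *extended formulation* of $P$ is a linear system, with arbitrary real coefficients, whose solution set projects onto $P$. Its *size* is its number of inequalities.

Call a capacity function $f$ *admissible* if it is convex and its left slope is 0 or 1 at every $s\in(0,C]$ with $f(s)=s$.

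**Proposition 3.** *Let $\mathcal F$ be a fixed finite family of capacity functions.*

*(a) Suppose that every member of $\mathcal F$ is admissible. There is a constant $B=B(\mathcal F)$ such that $P$ has an extended formulation of size $O(N^{B+4})$ whenever each $f_j$ is elementary or belongs to $\mathcal F$.*

*(b) Suppose that some $f\in\mathcal F$ is not admissible. For infinitely many $N$, there is a sequence of $N$ operations, each using $f$ or linear wear, such that every extended formulation of $P$ has size $2^{\Omega(N/\log N)}$. If $f$ has rational data, linear optimization over the plan polytopes built from $f$ and linear wear is NP-hard.*

*Proof.* See Appendix C. □

Part (b) uses wear amounts that differ between operations and may be exponentially small. It applies to two natural models of imperfect maintenance:

- *Additive repair*, $f(s)=\min\{C,s+\delta\}$ with $0<\delta<C$, is not convex.
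- *Proportional repair*, $f(s)=C-a(C-s)$ with $0<a<1$, is affine, but has slope $a$ at its fixed point $C$.

Proportional repair does admit a compact formulation in the calendar setting of [7].

**Proposition 4.** *Suppose that each operation is either compulsory exponential wear or an optional proportional repair, and that all repairs have the same factor $a$. Then $P$ has an extended formulation of size $O(N^3)$.*

*Proof.* See Appendix D. □

## 5. Conclusion

A formulation of quadratic size attains the DW bound under production-dependent linear and exponential wear and repairs to prescribed levels. When fixed continuous, nondecreasing, piecewise linear functions are added, polynomial size remains possible exactly when they are admissible.

The exponent in Proposition 3(a) depends on the family, and we do not know whether this is necessary. We have not tested the formulation numerically. Since it has the same order of size as the model of [7] for the CLSPM-P, a computational comparison is a natural next step.

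## Appendix A. Proof of Proposition 1

Write $\phi_j(s)=\alpha_js-\beta_j$ and $\Delta_j(s)=s-\phi_j(s)$. For an optional operation, $\Delta_j$ is nondecreasing and $\Delta_j(R_j)\ge0$. We prove the two inclusions in turn.

**Every point of $P$ extends to a solution.** By convexity, it suffices to consider $(u,c)$ satisfying (3). Write $s_j=s_j(u)$. Call $j$ a *reset* if $u_j=1$ and $s_j=R_j$.

Set $\pi_{j,r(j)}=1$. Set $\pi_{j-1,\sigma(j)}=1$ if $u_j=0$ and $\Delta_j(s_{j-1})\ge0$, and set it to zero otherwise. Continue backwards in each group by

$$
\pi_{j-1,l}=\begin{cases}0&\text{if }j\text{ is a reset},\\ \pi_{jl}&\text{otherwise.}\end{cases}
$$

Put $p_{jl}=\pi_{jl}s_j$, and define $z$ and $v$ by their equations. Then (4), (5) and (8)–(10) hold, and

$$
v_j=(1-u_j)\max\{0,\Delta_j(s_{j-1})\}.
$$

It remains to check (6) and (7).

*Case 1: $j$ is a reset.* Here $p_{jl}=R_jz_{jl}$ and $p_{j-1,l}=\pi_{j-1,l}=v_j=0$. Both constraints are tight.

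*Case 2: $u_j=1$ and $j$ is not a reset.* Here $z_{jl}=v_j=0$ and $s_j=\phi_j(s_{j-1})>R_j$, so (6) is tight. If $j$ is optional, then $\phi_j(s_{j-1})>R_j\ge\phi_j(R_j)$, which gives $s_{j-1}>R_j$. Hence $\Delta_j(s_{j-1})\ge0$, so $s_j\le s_{j-1}$ and (7) holds.

*Case 3: $u_j=0$.* Constraint (7) is tight. Constraint (6) reads $\pi_{jl}\Delta_j(s_{j-1})\le\max\{0,\Delta_j(s_{j-1})\}$, which holds.

**Every solution projects into $P$.** Take a solution of (4)–(10) and apply Algorithm 1. It assigns each operation, whether wear or repair, to the machines in the worst state.

> **Algorithm 1** Decomposition into plans
>
> Start with the empty partial plan, of weight one and state $s_0$. For $j=1,\dots,N$:
>
> 1. Arrange the partial plans along $[0,1)$ in order of nonincreasing state. Each occupies a half-open interval whose length is its weight.
> 2. If $1-u_j$ is interior to one of these intervals, split that plan there into two copies.
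> 3. Extend the plans in $[0,1-u_j)$ by 0 and those in $[1-u_j,1)$ by 1.

The algorithm returns at most $N+1$ plans, and their weighted average is $u$.

After iteration $j$, let $G_j(\pi)$ be the largest integral of the state over a subset of $[0,1)$ of measure $\pi$. This value does not depend on the arrangement. In a sorted arrangement it is attained by $[0,\pi)$. We show by induction on $j$ that

$$
p_{jl}\le G_j(\pi_{jl})\qquad\text{for every group }l\text{ defined at position }j. \tag{A.1}
$$

*Base case.* We have $G_0(\pi)=s_0\pi$, so (A.1) follows from (4).

*Inductive step.* Use the arrangement of iteration $j$. Let $S(\theta)$ and $S'(\theta)$ be the states at $\theta\in[0,1)$ before and after operation $j$. Thus $S$ is nonincreasing. Fix a group $l$ and put

$$
\pi=\pi_{j-1,l},\qquad z=z_{jl},\qquad A=\int_0^\pi S'(\theta)\,d\theta.
$$

The intervals $[0,\pi)$ and $[1-z,1)$ are disjoint because $\pi+z=\pi_{jl}\le1$. Since $z\le u_j$, the operation is performed on the second interval, where therefore $S'\ge R_j$. It follows that $G_j(\pi_{jl})\ge A+R_jz$. It is enough to prove

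$$
A\ge p_{jl}-R_jz. \tag{A.2}
$$

If $j$ is compulsory, then $S'\ge\phi_j(S)$ everywhere. Hence $A\ge\alpha_jG_{j-1}(\pi)-\beta_j\pi$, and (A.2) follows from the induction hypothesis, (6) and (9).

If $j$ is optional and $S'\ge S$ on $[0,\pi)$, then $A\ge G_{j-1}(\pi)\ge p_{j-1,l}$. In this case (A.2) follows from (7).

In the remaining case, $j$ is optional and $S'(\theta_0)<S(\theta_0)$ for some $\theta_0<\pi$. The operation is performed at $\theta_0$, so $1-u_j\le\theta_0<\pi$. Moreover, $\phi_j(S(\theta_0))\le S'(\theta_0)<S(\theta_0)$, so $\Delta_j(S(\theta_0))>0$. By monotonicity, $\Delta_j(S)\ge0$ on $[0,1-u_j)$.

Let $\pi'=\pi_{j-1,\sigma(j)}$, which is at most $1-u_j$ by (8). Then

$$
\begin{aligned}
A&\ge\int_0^\pi\phi_j(S)\,d\theta+\int_0^{1-u_j}\Delta_j(S)\,d\theta\\
&\ge\int_0^\pi\phi_j(S)\,d\theta+\int_0^{\pi'}\Delta_j(S)\,d\theta\\
&=\alpha_jG_{j-1}(\pi)-\beta_j\pi+(1-\alpha_j)G_{j-1}(\pi')+\beta_j\pi'\\
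&\ge\alpha_jp_{j-1,l}-\beta_j\pi+v_j.
\end{aligned}
$$

The last line uses $0\le\alpha_j\le1$ and the induction hypothesis for both $l$ and $\sigma(j)$. Constraint (6) now gives (A.2), which completes the induction.

States are nonnegative, so $G_j$ is nondecreasing. By (10) and (A.1), $0\le c_j\le G_j(1)$. Since $G_j(1)$ is the average of $s_j$ over the returned plans, (11) holds. □

## Appendix B. Proof of Proposition 2

**Part (a).** Fix all decisions except one continuous intensity $u_j$. The state $s_j$ is convex in $u_j$, and every later state is a convex nondecreasing function of $s_j$. Let $u^0$ and $u^1$ be obtained from $u$ by setting $u_j$ to 0 and 1. Then, componentwise,

$$
s(u)\le(1-u_j)s(u^0)+u_js(u^1).
$$

Repeating this for each continuous intensity gives (11). Thus every feasible pair lies in $P$. The reverse inclusion of the hulls holds because binary intensities are allowed.

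**Part (b).** A plan satisfies (12) when $z'$ indicates its last maintenance.

Conversely, run Algorithm 1, breaking ties in step 1 by placing more recently maintained plans first. Plans that were never maintained count as the oldest. We claim that a more recently maintained plan always has at least as high a state, and so comes first.

A perfect maintenance preserves this property, since the plans that receive it move to state $C$. Any other operation is applied to a final segment of the arrangement. It preserves the property because $f_j$ is nondecreasing and $f_j(s)\le s$. This proves the claim.

Hence the plans maintained at or after operation $k$ form an initial segment of each sorted arrangement, and each maintenance is assigned to the other plans first. At position $j$, their weight is

$$
\min\Big\{1,\sum_{k\le k'\le j}u_{k'}\Big\}\ \ge\ \sum_{k\le k'\le j}z'_{k'j},
$$

where both sums run over maintenance operations. Multiply this inequality by the increase of $h_{\cdot j}$ from the preceding maintenance operation to $k$, taking the value before the first one to be zero. These multipliers are nonnegative. Summing over $k$ shows that the average age term is at least $\sum_kh_{kj}z'_{kj}$.

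Together with (A.1), this shows that $c_j$ is at most the average capacity of the returned plans. Scaling as after (11) completes the proof. □

## Appendix C. Proof of Proposition 3

### C.1. Admissible functions

**Lemma 1.** *Let $f$ be admissible and let $R=f(0)$. Then $f(s)>R$ implies $f(s)\le s$. Moreover, there are an elementary function $f^\circ\le f$ and a number $\delta>0$ such that $f(s)\le s-\delta$ whenever $f(s)\ne f^\circ(s)$.*

*Proof.* Let $s^*$ be the smallest fixed point of $f$. If $s^*>0$, then $f(s)>s$ on $[0,s^*)$. The left slope at $s^*$ is then less than one, so it is zero. Convexity and monotonicity make $f$ constant on $[0,s^*]$. Thus $s^*=R$, which also holds when $s^*=0$.

Suppose that $f(C)=C$. If $R<C$, the chord over $[R,C]$ has slope one. The left slope at $C$ is then at least one, hence equal to one, and convexity gives $f(s)=s$ on $[R,C]$. Whether $R<C$ or $R=C$, we obtain $f(s)=\max\{R,s\}$, and we take $f^\circ=f$.

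Suppose that $f(C)<C$. Convexity gives $f(s)<s$ on $(R,C]$. Let $\phi$ be the affine piece of $f$ on some interval $[R,R']$ with $R'>R$. It satisfies $\phi(R)=R$ and has slope in $[0,1)$. Thus $f^\circ=\max\{R,\phi\}$ is elementary, lies below $f$, and equals $f$ on $[0,R']$. Take $\delta=\min_{s\in[R',C]}(s-f(s))>0$. □

We now prove part (a). Choose one $\delta$ that works for all of $\mathcal F$, and put $B=\lfloor C/\delta\rfloor$. Let $K$ bound the number of pieces of the functions in $\mathcal F$. For elementary $f_j$, put $f_j^\circ=f_j$. Write $R_j=f_j(0)$ and $R_0=s_0$.

Define resets as in Appendix A, and regard $0$ and $N+1$ as resets. By Lemma 1 and Case 2 of Appendix A, the state can increase only at a reset. Call an operation *heavy* in a plan if it is performed and $f_j(s_{j-1})\ne f_j^\circ(s_{j-1})$. A heavy operation lowers the state by at least $\delta$. Hence at most $B$ of them occur between consecutive resets.

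For $0\le k<k'\le N+1$, a *pattern* selects at most $B$ operations strictly between $k$ and $k'$ whose functions belong to $\mathcal F$. It also selects one affine piece $\phi$ of each of these functions. There are at most $(KN+1)^B$ patterns. A pattern modifies operations $k+1,\dots,k'-1$ as follows:

- a selected operation $j$ becomes compulsory, with the hinge function $\max\{R_j,\phi\}$;
- every other operation keeps its status and uses $f_j^\circ$.

Each modified function lies below the original one.

Create one arc $e$ from $k$ to $k'$ for each pattern. Let $Q_e\subseteq\mathbb R^{2N}$ consist of the points $(u,c)$ such that:

- the coordinates outside positions $k,\dots,k'-1$ vanish;
- $u_k=1$ and $0\le c_k\le R_k$, if $k\ge1$;
- the coordinates strictly between $k$ and $k'$ lie in the plan polytope of the modified operations, with initial state $R_k$.

By Proposition 1, $Q_e$ has a formulation of size $O(N^2)$.

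Consider a path from $0$ to $N+1$. The sum of its polytopes $Q_e$ is a Cartesian product, and the $u$-part of each of its vertices is a plan. The true state of this plan is at least $R_k$ at each node $k\le N$ of the path. By monotonicity, the true states dominate the modified states between nodes. The sum is therefore contained in $P$.

Conversely, every point satisfying (3) belongs to such a sum. Take the path through its resets, and select its heavy operations with their active pieces. Thus $P$ is the convex hull of the union of these sums.

By path decomposition of flows, this hull is

$$
\Big\{\sum_e q_e:\ q_e\in\lambda_eQ_e\ \ \forall e,\quad \lambda\ge0\text{ is a unit flow from }0\text{ to }N+1\Big\}.
$$

As in [5], the condition $q_e\in\lambda_eQ_e$ is written by multiplying the constant terms in the formulation of $Q_e$ by $\lambda_e$. For $\lambda_e=0$ this forces $q_e=0$, because $Q_e$ is nonempty and bounded. There are $O(N^{B+2})$ arcs, so the total size is $O(N^{B+4})$. □

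### C.2. Functions that are not admissible

We use the following result of Göös et al. [8, Theorem 1 and the remark following it]: *there is an infinite family of bounded-degree graphs whose stable set polytopes require extended formulations of size $2^{\Omega(\nu/\log\nu)}$, where $\nu$ is the number of nodes.*

For $\omega\in\mathbb Z_{\ge0}^n$ and $b\in\mathbb Z_{\ge0}$, define

$$
H(\omega,b)=\operatorname{conv}\{\xi\in\{0,1\}^n:\ \omega\cdot\xi=b\}.
$$

Given one of these graphs, number its edges and introduce a binary variable for each node and each edge. The equations $\xi_i+\xi_j+\xi_e=1$, one for each edge $e=ij$, are equivalent to their sum with multipliers $4^e$, because no carry occurs in base 4. This gives a polytope $H(\omega,b)$ with $n=\Theta(\nu)$ that projects onto the stable set polytope.

Taking a face or a projection does not increase the minimum size of a formulation. It therefore suffices to obtain every $H(\omega,b)$ as a projection of a face of a plan polytope with $N=\Theta(n)$. We take $s_0=C$.

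**Case 1: $f$ is not convex.** There is a breakpoint $s^*\in(0,C)$ whose left slope $a_1$ exceeds its right slope $a_2$. For small $\varepsilon>0$, use the following operations:

1. compulsory linear wear that brings the state to $s^*+\varepsilon b$;
2. $n$ optional linear wear operations, with amounts $\varepsilon\omega_i$ and decisions $\xi_i$;
3. a compulsory application of $f$.

If $\varepsilon$ is small enough, every plan satisfies

$$
c_N\le f\big(s^*+\varepsilon(b-\omega\cdot\xi)\big)\le f(s^*)+\frac{a_1+a_2}{2}\,\varepsilon\,(b-\omega\cdot\xi).
$$

The second inequality is tight exactly when $\omega\cdot\xi=b$. The resulting linear inequality defines a face of $P$ that projects onto $H(\omega,b)$.

**Case 2: $f$ has a fixed point $s^*>0$ with left slope $a\notin\{0,1\}$.** Here $a>0$. Call $s^*-s$ the *deficit* of state $s$. As long as deficits are nonnegative and small, $f$ multiplies the deficit by $a$, and linear wear adds its amount to the deficit.

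Begin with compulsory linear wear of amount $C-s^*$. Then use $n$ blocks, where block $i$ consists of:

1. compulsory linear wear of amount $\gamma_i$;
2. an optional application of $f$, with decision $m_i$;
3. optional linear wear of amount $\varepsilon\omega_ia^i$, with decision $\xi_i$;
4. an optional application of $f$, with decision $m_i'$.

Thus $N=4n+1$. Let $D_i$ be the deficit after block $i$, with $D_0=0$, and put $E_i=D_{i-1}+\gamma_i$. The deficit at position $4i-1$ is $a^{m_i}E_i$, and

$$
D_i=a^{m_i+m_i'}E_i+\varepsilon\omega_ia^i\,a^{m_i'}\xi_i. \tag{C.1}
$$

*Choice of the amounts.* We want every plan to satisfy

$$
a^{m_i+m_i'}E_i\ \ge\ aE_i+\frac{a^2-1}{2}\,\gamma_i\,(m_i+m_i'-1), \tag{C.2}
$$

with equality exactly when $m_i+m_i'=1$. For $k=m_i+m_i'\in\{0,2\}$, the left side minus the right side equals

$$
\frac{(a-1)^2}{2}\gamma_i+(a^k-a)D_{i-1}.
$$

First set $\varepsilon=1$ and treat (C.1) as a formal recursion. Choose $\gamma_1,\dots,\gamma_n>0$ successively, each large enough to make this expression positive for all earlier decisions. Then multiply $\varepsilon$ and all $\gamma_i$ by a common small positive factor. By homogeneity, the strict inequalities persist. All deficits are now small enough for (C.1) to describe the true states.

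*First face.* Let $\chi=0$ if $a<1$ and $\chi=1$ if $a>1$. Checking the four binary values gives

$$
a^{m_i'}\xi_i\ \ge\ \xi_i+\frac{a-1}{2}(m_i'+\xi_i-\chi). \tag{C.3}
$$

If $a<1$, equality holds exactly when $m_i'=\xi_i$. If $a>1$, it holds exactly when $m_i'=1-\xi_i$.

Substitute (C.2) and (C.3) into (C.1). This gives $D_i\ge aD_{i-1}+\ell_i(u)$, with $\ell_i$ affine. Multiplying by $a^{n-i}$ and summing yields $D_n\ge\ell(u)$, with $\ell$ affine. Hence $c_N\le s^*-\ell(u)$ is valid for $P$. Let $F$ be the face that it defines.

We may assume that all $\omega_i$ are positive, since a variable of weight zero can be represented by an optional wear operation of amount zero. A plan then occurs in $F$ exactly when (C.2) and (C.3) are tight in every block. So each $\xi\in\{0,1\}^n$ extends to exactly one plan of $F$.

Put $\mu=\min\{1,a\}$. For both $a<1$ and $a>1$, these plans satisfy

$$
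m_i+m_i'=1,\qquad a^{m_i'}\xi_i=\mu\xi_i,\qquad a^{m_i}=\mu+|a-1|\,\xi_i.
$$

*Second face.* For the plans of $F$, recursion (C.1) gives

$$
E_j=\eta_j+\varepsilon\mu a^{j-1}\sum_{i<j}\omega_i\xi_i,
$$

where $\eta_j$ does not depend on $\xi$. Put $\lambda_j=2\omega_j/(\varepsilon\mu a^{j-1}|a-1|)>0$. The quadratic part of $\sum_j\lambda_ja^{m_j}E_j$ is then $2\sum_{i<j}\omega_i\omega_j\xi_i\xi_j$. Since $\xi_i^2=\xi_i$, there is an affine function $\ell'$ such that

$$
\sum_j\lambda_j(s^*-c_{4j-1})\ \ge\ \sum_j\lambda_ja^{m_j}E_j\ =\ (\omega\cdot\xi-b)^2+\ell'(\xi).
$$

Consequently, $\sum_j\lambda_j(s^*-c_{4j-1})\ge\ell'(\xi)$ is valid for $F$. A plan of $F$ can attain equality, by taking $c=s(u)$, exactly when $\omega\cdot\xi=b$. The corresponding face of $F$ projects onto $H(\omega,b)$. This proves the size bound.

**NP-hardness.** Suppose that $f$ has rational data. In Case 2, each $\gamma_i$ can be chosen, before scaling, as one plus a fixed multiple of an upper bound on $D_{i-1}$. All numbers in both constructions then have polynomial encoding length and are computable in polynomial time.

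Deciding whether $H(\omega,b)$ is nonempty is the subset sum problem. In Case 1, it is decided by minimizing the slack of one inequality over $P$. In Case 2, it is decided by minimizing two slacks lexicographically. The vertices of $P$ have polynomial encoding length, so a multiplier of polynomial length combines these slacks into one linear objective. □

## Appendix D. Proof of Proposition 4

Let $M_j$ be the sum of the repair variables among the first $j$ operations, with $M_0=0$. Exponential wear changes the deficit $D=C-s$ into $\alpha_jD+(1-\alpha_j)C$, and a repair changes it into $aD$. There are therefore constants $b_{kj}\ge0$ such that every plan satisfies

$$
s_j(u)=C-\sum_{k=0}^jb_{kj}\,a^{M_j-M_k}.
$$

Let $\psi$ be the piecewise linear interpolation of $r\mapsto a^r$ at $0,1,\dots,N$. It is convex, so it is the maximum of $N$ affine functions. Take $u\in[0,1]^N$ with its compulsory coordinates equal to one, and impose

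$$
q_{kj}\ge\psi(M_j-M_k),\qquad 0\le c_j\le C-\sum_{k=0}^jb_{kj}q_{kj}.
$$

This system has $O(N^3)$ linear inequalities and is valid for $P$.

Conversely, take a solution and draw $\theta$ uniformly from $[0,1)$. Put $M_j^\theta=\lceil M_j-\theta\rceil$. Each difference $M_j^\theta-M_k^\theta$ is the floor or the ceiling of $M_j-M_k$, and its mean is $M_j-M_k$. The increments of $M^\theta$ are thus the repair decisions of a random plan with mean $u$, and

$$
\mathbb E\big[a^{M_j^\theta-M_k^\theta}\big]=\psi(M_j-M_k)\le q_{kj}.
$$

The mean state at position $j$ is therefore at least $c_j$, and (11) holds. □
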